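# The Price of a Classification Oracle in Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy optimization in contextual bandits, with $n$ logged samples and a class of $N$ policies. Guarantees for this problem bound the regret against a comparator by a measure of how well the behavior policy covers it. The sharpest known guarantees require optimizing a nonlinear objective over the class, while methods that only call a cost-sensitive classification oracle come with weaker ones. For large classes, we determine up to universal constants *all* coverage bounds above the supervised rate $\sqrt{\log N/n}$ that are achievable in each model. A bound is achievable with $N^{c}$ adaptive oracle calls, for a small constant $c$, if and only if it dominates the bias–variance cost of an importance-weighted estimator that is linear in the policy. Polynomially many calls then suffice. It follows that the oracle costs nothing against deterministic comparators, and that the implicit-exploration bound of Gabbianelli, Neu and Papini is locally unimprovable against stochastic ones. For factorized slate policies, the oracle raises the sample complexity by a superpolynomial factor.

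## 1 Introduction

Offline policy optimization is the task of finding a good decision rule from data logged by another one. The standard way to handle a large policy class is to reduce the task to supervised learning. One turns the log into a cost-sensitive classification (CSC) problem and passes it to a solver, which is modeled as an oracle. In online learning with i.i.d. contexts, such reductions achieve the minimax regret up to logarithmic factors (Dudík et al., 2011; Agarwal et al., 2014), even with adversarial losses (Buzaglo and Hazan, 2026; Banihashem and Hajiaghayi, 2026).

Offline, the situation is less clear. Here one wants a regret bound that is small whenever the comparator is well covered by the data. Wang, Krishnamurthy and Slivkins (2024) and Gabbianelli, Neu and Papini (2024) obtained such bounds with one oracle call. The latter authors noted that, for stochastic comparators, their bound exceeds the statistical cost of evaluating the comparator, and they asked whether this can be repaired. In connection with parameter tuning, they also asked whether computational and statistical efficiency are inherently in conflict. Sharper bounds have since been proved by Sakhi et al. (2024) and Ryu et al. (2025), using objectives that are not CSC problems.

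Our main result describes the whole set of achievable coverage bounds, with and without the restriction to an oracle. Without the restriction, the optimal bounds are the bias–variance costs of importance weights that may depend arbitrarily on the policy being evaluated. With it, the weights must be linear in the policy, and the learner pays the variance of a *single action drawn from* the comparator. The lower bounds apply to every learner, whatever its running time or output. The upper bounds come from a pessimistic algorithm that does not know the context distribution.

The price of the oracle thus becomes a calculation about a single context, and we carry it out in several cases. For deterministic comparators there is no price. For comparators within a constant factor of a uniform behavior policy over $K$ actions, the sample complexity rises from $O(\log N/\varepsilon^2)$ to $\Theta(K\log N/\varepsilon^2)$. For well-covered factorized policies on slates with $d$ binary slots, it rises from $O(\log N/\varepsilon^2)$ to
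$$d^{\,\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}\log N .$$
In this last example, the earlier oracle-based bounds need order $2^d\log N/\varepsilon^2$ samples, so our algorithm is also a substantial improvement.

Two earlier impossibility results are related to ours. Hazan and Koren (2016) showed that optimization oracles do not make fully adversarial online learning efficient. Beygelzimer and Langford (2009) showed that reductions from partial labels to binary classification must amplify the error of an imperfect classifier. In our setting the data are i.i.d. and the oracle is exact.

## 2 Preliminaries

There are $K\ge2$ actions and a countably infinite context space $\mathcal X$. We write $\Delta$ for the set of distributions over actions, and a policy is a map $\pi:\mathcal X\to\Delta$. The data are $n$ i.i.d. triples $(X_t,A_t,R_t)$. Here $X_t$ is drawn from an unknown distribution $\nu$, the action $A_t$ is drawn from $\mu(X_t)$ for a known behavior policy $\mu$, and the reward $R_t\in[-1,1]$ has conditional mean $r(X_t,A_t)$. Behavior probabilities may be zero.

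Each mean reward vector $r(x)=r(x,\cdot)$ lies in a known compact convex set $\Theta=-\Theta\subseteq[-1,1]^K$. The usual agnostic setting is $\Theta=[-1,1]^K$. Smaller sets express structure across actions, such as linear or Lipschitz rewards. We write $\|y\|_\Theta=\max_{\theta\in\Theta}\langle\theta,y\rangle$, which is the $\ell_1$ norm in the agnostic setting.

The value of a policy is $v(\pi)=\mathbb E\langle\pi(X),r(X)\rangle$. The learner competes with a class $\Pi$ of at most $N\ge3$ policies and may output any policy $\hat\pi$. Throughout, we set
$$\alpha=\frac{\log N}{n}.$$

An *unrestricted learner* is given $\Pi$. An *oracle learner* knows $N$ and accesses $\Pi$ only through adaptive queries. A query is a finitely supported function $c:\mathcal X\to\mathbb R^K$. The answer is a complete description of a policy in $\Pi$ that maximizes
$$\langle c,\pi\rangle=\sum_x\langle c(x),\pi(x)\rangle .$$
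Ties are broken by an ordering of $\Pi$ that is part of the instance.

A *coverage bound* is any function $\beta:\Delta\times\Delta\to[0,\infty]$, which may depend on $n$, $N$ and $\Theta$. A learner *attains* $\beta$ if
$$\mathbb E\big[v(\pi^*)-v(\hat\pi)\big]\le \mathbb E_{X\sim\nu}\,\beta\big(\mu(X),\pi^*(X)\big)\tag{1}$$
holds for all $\nu$, $\mu$, reward distributions, classes $\Pi$ and comparators $\pi^*\in\Pi$. Infinite values of $\beta$ encode hard assumptions on $\mu$ or $\pi^*$. We use $u$ and $p$ for the two arguments of $\beta$.

## 3 Coverage bounds for importance-weighted offline learning

We first recall the best known results for the agnostic setting. We state them in expectation, in the worst case over rewards, and up to constants.

Gabbianelli et al. (2024) maximize the implicit-exploration (IX) estimator of Neu (2015), whose weights are $p_a/(u_a+\gamma)$. This takes one oracle call and attains
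$$\beta_{\rm IX}(u,p)=\sum_a\frac{\gamma\,p_a}{u_a+\gamma}+\frac\alpha\gamma .\tag{2}$$
The logarithmic smoothing method of Sakhi et al. (2024) attains
$$\beta_{\rm LS}(u,p)=\sum_a\frac{\gamma\,p_a^2}{u_a+\gamma p_a}+\frac\alpha\gamma .\tag{3}$$
Ryu et al. (2025) extend (3) to a family of objectives, and they give a tuning-free, variance-dependent version for finite classes. Like the earlier variance penalties of Swaminathan and Joachims (2015), these objectives are nonlinear in the policy.

The two bounds agree for deterministic comparators, but otherwise they can be far apart. If $u$ is uniform and $p\le2u$, the best choice of $\gamma$ gives order $\min\{1,\sqrt{K\alpha}\}$ in (2) and order $\sqrt\alpha$ in (3).

A separate literature lowers the variance by letting the reward of one action inform the estimates for others (Swaminathan et al., 2017; Kallus and Zhou, 2018; Saito and Joachims, 2022). These estimators are linear in the policy, and our algorithm uses estimators of the same shape.

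Guarantees such as $2\sqrt{\alpha\,\mathbb E f(\mu(X),\pi^*(X))}$ also fall within the scope of our lower bounds, since a learner that satisfies one attains $\gamma f+\alpha/\gamma$ for every $\gamma$.

## 4 A characterization of the attainable bounds

A *scheme* consists of a parameter $\gamma>0$, offsets $z(u)\in\mathbb R^K$, and weights $w(u,p)\in[-1/\gamma,1/\gamma]^K$. With $\odot$ denoting the entrywise product, its bias is
$$\mathrm{bias}(u,p)=\big\|p-z(u)-u\odot w(u,p)\big\|_\Theta .$$
The offset reflects the fact that an error shared by all policies is harmless. We distinguish two kinds of schemes.

- In a *free scheme*, the weights are arbitrary and $\mathrm{var}(u,p)=\sum_a u_a\,w_a(u,p)^2$.
- In a *kernel scheme*, $w(u,p)=G(u)p$ for a matrix $G(u)\in[-1/\gamma,1/\gamma]^{K\times K}$, and $\mathrm{var}(u,p)=\sum_{a,b}u_a\,p_b\,G_{ab}(u)^2$.

In both cases, the *cost* of the scheme is
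$$\psi(u,p)=\mathrm{bias}(u,p)+\gamma\,\mathrm{var}(u,p)+\frac\alpha\gamma .$$
Our main result says that these costs are essentially the only coverage bounds there are.

**Theorem 1.**

*(a) For every kernel scheme, an oracle learner making at most $16Kn^3$ calls attains $4\psi+3\sqrt\alpha$. Conversely, if an oracle learner making at most $q\ge1$ calls attains $\beta$, and $N\ge(2nKq)^{160}$, then some kernel scheme satisfies*
$$\psi(u,p)\le160\,\beta(u,p)+7\alpha\qquad\text{for all }u,p\in\Delta.\tag{4}$$

*(b) For every free scheme, an unrestricted learner attains $4\psi+3\sqrt\alpha$. Conversely, if an unrestricted learner attains $\beta$, and $N\ge(2nK)^{160}$, then some free scheme satisfies (4).*

*Both converses also hold for learners that know $\nu$.*

When $\alpha\le1$ and $\beta\ge\sqrt\alpha$, the two directions match up to a universal constant. The condition on $N$ asks only that $\log N$ exceed a constant multiple of $\log(nKq)$, which is the regime where an oracle is needed in the first place. We have not tried to optimize the constants.

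To define the algorithm, let $\mathrm{bias}_n(\pi)$ and $\mathrm{var}_n(\pi)$ be the averages of $\mathrm{bias}$ and $\mathrm{var}$ over the pairs $(\mu(X_t),\pi(X_t))$, and put
$$\hat v(\pi)=\frac1n\sum_{t=1}^nR_t\,w_{A_t}\big(\mu(X_t),\pi(X_t)\big),\qquad F(\pi)=\hat v(\pi)-\gamma\,\mathrm{var}_n(\pi)-\mathrm{bias}_n(\pi).$$
With a free scheme, the learner maximizes $F$ over $\Pi$. With a kernel scheme, $F$ is concave, and the learner maximizes it approximately over the convex hull of $\Pi$ by repeated oracle calls.

**Lemma 2.** *These learners achieve the upper bounds in Theorem 1.*

The lower bounds are built from distributions on a single context. A *local prior* $\Lambda$ is a finitely supported law of a pair $(P,\theta)\in\Delta\times\Theta$ with $\mathbb E\theta=0$. We think of $P$ as the comparator and of $\theta$ as the reward vector, and we call $g(\Lambda)=\mathbb E\langle P,\theta\rangle$ the *gain*. Put $\bar p=\mathbb EP$ and $M_{ab}=\mathbb E[\theta_aP_b]$. With the convention $0/0=0$, define
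$$I_{\rm free}(u,\Lambda)=\sum_au_a\,\mathbb E[\theta_a^2],\qquad I_{\rm ker}(u,\Lambda)=\sum_{a,b}u_a\frac{M_{ab}^2}{\bar p_b}.$$
The first quantity measures what a logged reward reveals about the pair $(P,\theta)$. The second measures what it reveals about one action drawn from $P$. The latter is the kind of quantity that Russo and Van Roy (2016) use to analyze Thompson sampling. Below, $I$ stands for $I_{\rm ker}$ in statements about kernel schemes or oracle learners, and for $I_{\rm free}$ otherwise.

Local priors are dual to schemes. Similar dualities between estimators and hard instances appear in Donoho (1994) and Lattimore and György (2021).

**Lemma 3.** *Fix $u$, $\gamma$, a kind of scheme, and a function $f:\Delta\to(-\infty,\infty]$. There exist an offset and weights with $\mathrm{bias}(u,p)+\gamma\,\mathrm{var}(u,p)\le f(p)$ for all $p$ if and only if every local prior satisfies*
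$$g(\Lambda)-\frac{I(u,\Lambda)}{4\gamma}\le\mathbb E_\Lambda f(P).$$

The next lemma is the heart of the paper. It says that no learner can collect the gain of a prior whose information is small.

**Lemma 4.** *Suppose that $\beta$ is attained under the hypotheses of the converse in Theorem 1(a) or 1(b). Let $\omega_1,\omega_2,\omega_3\ge0$ sum to one, and let $u_i\in\Delta$ and local priors $\Lambda_i$ satisfy $\sum_i\omega_iI(u_i,\Lambda_i)\le\alpha/40$. Then*
$$\sum_{i=1}^3\omega_i\Big(g(\Lambda_i)-\mathbb E_{\Lambda_i}\beta(u_i,P)\Big)\le\frac3n .$$

For oracle learners, we draw the comparator and the rewards independently at each of many contexts. We then fill the class with deterministic *decoys* whose actions are drawn from $\bar p$. On every query the learner makes, the best decoy scores at least as well as a whole relative-entropy ball around $\bar p$, of radius proportional to $\log N$. The data move the posterior mean of the comparator by only about $nI_{\rm ker}$ in that divergence. Since queries are linear, Jensen's inequality shows that the rest of the posterior cannot help. The oracle therefore returns only decoys, and these carry no information about the rewards.

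The three lemmas are proved in Appendix A. We now combine them.

**Proof of Theorem 1.** The upper bounds are Lemma 2. For the converses, we may assume that $\beta$ is finite somewhere. Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points
$$\big(I(u,\Lambda),\ g(\Lambda)-\mathbb E_\Lambda\beta(u,P)\big)$$
over all $u$ and $\Lambda$ for which the second coordinate is finite. Define
$$\phi(y)=\sup\{y_2:(y_1,y_2)\in\mathcal C,\ y_1\le y\}.$$
This function is concave and nondecreasing. It is finite on $[0,\infty)$, because $g\le1$ and $\theta\equiv0$ is allowed.

Every point of $\mathcal C$ is a mixture of three generating points, so Lemma 4 gives $\phi(\alpha/40)\le3/n$. Let $\lambda\ge0$ be a supergradient of $\phi$ at $\alpha/40$. For all $u$ and $\Lambda$, we then have
$$g(\Lambda)-\mathbb E_\Lambda\beta(u,P)\le\frac3n+\lambda\Big(I(u,\Lambda)-\frac\alpha{40}\Big).$$
Set $\gamma=1/(4\lambda+4)$. The condition of Lemma 3 now holds for every $u$ with
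$$f(p)=\beta(u,p)+\frac3n-\frac{\lambda\alpha}{40}=\beta(u,p)+\frac3n+\frac\alpha{40}-\frac{\alpha}{160\gamma}.$$
The resulting scheme has $\psi\le160\beta+480/n+4\alpha$. Since $\log N\ge160\log4$, we have $480/n\le3\alpha$, and (4) follows. $\blacksquare$

## 5 The price of the oracle

One consequence of Theorem 1 is immediate. Given a free scheme, define $G_{ab}(u)=w_a(u,e_b)$, where $e_b$ is the point mass at action $b$. This kernel scheme has the same cost at every point mass. Hence the oracle costs only a constant factor against deterministic comparators, in the range where the theorem is tight and for every $\Theta$.

For the rest of this section, we consider stochastic comparators in the agnostic setting $\Theta=[-1,1]^K$. We assume that $\alpha\le1$ and $N\ge(2nKq)^{160}$.

### Unrestricted learning costs as much as evaluation

Write $s=p-z(u)$ and
$$D_\gamma(u,s)=\sum_a\frac{\gamma s_a^2}{u_a+\gamma|s_a|}.$$
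Consider the weights $w_a=s_a/(u_a+\gamma|s_a|)$, a signed version of the harmonic correction of Metelli, Russo and Restelli (2021). They give $\mathrm{bias}=D_\gamma$ and $\gamma\,\mathrm{var}\le D_\gamma$. No other weights $w'$ do much better. Indeed, with $\theta_a=\gamma w_a\in[-1,1]$,
$$\sum_a\big(|s_a-u_aw_a'|+\gamma u_aw_a'^2\big)\ge\sum_a\Big(\theta_as_a-\frac{u_a\theta_a^2}{4\gamma}\Big)\ge\frac34D_\gamma(u,s).$$
By Theorem 1(b), the optimal unrestricted bounds are therefore the recentered versions $D_\gamma(u,p-z(u))+\alpha/\gamma$ of (3).

These bounds are also the cost of evaluation. Fix a comparator and a bounded offset, and let $\bar D_\gamma$ be the mean of $D_\gamma$ under $\nu$. Suppose that we estimate $\mathbb E\langle s(X),r(X)\rangle$ from $k$ samples. The weights above have expected error at most $2(\bar D_\gamma+1/(\gamma k))$ for every $\gamma$. In the other direction, choose $\gamma$ with $\gamma\bar D_\gamma=1/k$, which is possible unless $s(X)=0$ almost surely. Sign-valued rewards with means $\pm\gamma w/2$ then give targets $\pm\bar D_\gamma/2$, while their $k$-sample laws have relative entropy $O(1)$. Le Cam's two-point bound shows that the minimax error is of order $\inf_\gamma\{\bar D_\gamma+1/(\gamma k)\}$. So the tuned regret bound equals, up to constants, the error of evaluating the comparator against the offset from $n/\log N$ samples.

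### Implicit exploration is optimal for oracle learners

The kernel scheme with $z=0$ and $G=\mathrm{diag}(1/(u_a+\gamma))$ has cost at most $2\beta_{\rm IX}$. Its bias is linear in $p$, so one oracle call maximizes $F$. The next result shows that additional calls cannot improve on it in the neighborhood of any sufficiently random comparator.

**Corollary 5.** *If $\beta$ is attained with $q$ oracle calls, then there is a $\gamma>0$ such that, for all $u,\bar p\in\Delta$,*
$$160\sup_{p\in\Delta:\ \bar p/2\le p\le3\bar p/2}\beta(u,p)+7\alpha\ \ge\ \frac15\sum_a\frac{\gamma\,\bar p_a(1-\bar p_a)}{u_a+\gamma}+\frac\alpha\gamma .$$
*The right-hand side is at least $\beta_{\rm IX}(u,\bar p)/10$ whenever $\max_a\bar p_a\le1/2$.*

**Proof.** For $h\in[0,1]^K$, let $\theta$ be uniform on $\{\pm1\}^K$ and set
$$P_b=\bar p_b\Big(1+\tfrac14h_b\theta_b-\tfrac14\sum_a\bar p_ah_a\theta_a\Big).$$
Then $P\in\Delta$ and $\bar p/2\le P\le3\bar p/2$. Moreover, $M_{ab}=\frac14h_a\bar p_b(\mathbf 1\{a=b\}-\bar p_a)$, so
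$$g=\frac14\sum_ah_a\bar p_a(1-\bar p_a),\qquad I_{\rm ker}=\frac1{16}\sum_au_ah_a^2\,\bar p_a(1-\bar p_a).\tag{5}$$
Take the scheme given by Theorem 1(a), and choose $h_a=\gamma/(u_a+\gamma)$. Since $u_ah_a\le\gamma$, we have $I_{\rm ker}/(4\gamma)\le g/16$. Lemma 3 gives $\mathbb E\psi(u,P)\ge\frac{15}{16}g+\alpha/\gamma$, and (4) completes the proof. $\blacksquare$

Bounds like (2) and (3) change by only a constant factor over such a neighborhood. Among oracle bounds with this property, (2) is thus the best possible at every pair $(u,p)$ with $\max_ap_a\le1/2$.

### Two separations

For $\mathcal P\subseteq\Delta$, consider a uniform behavior policy and comparators with $\pi^*(x)\in\mathcal P$ for all $x$. Let $\varepsilon_{\rm free}(\mathcal P)$ be the minimax expected regret of unrestricted learners, and let $\varepsilon_q(\mathcal P)$ be that of learners making $q$ oracle calls. Apply Lemma 4 to a bound that is constant on these instances and infinite elsewhere. For every local prior with $P\in\mathcal P$, it gives
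$$I_{\rm ker}\le\alpha/40\quad\Longrightarrow\quad\varepsilon_q(\mathcal P)\ge g-3/n.\tag{6}$$

**Corollary 6.** *Let $\mathcal P=\{p\in\Delta:\frac1{2K}\le p_a\le\frac3{2K}\text{ for all }a\}$. Then $\varepsilon_{\rm free}(\mathcal P)=O(\sqrt\alpha)$, while $\varepsilon_q(\mathcal P)$ is of order $\min\{1,\sqrt{K\alpha}\}$.*

**Proof.** The upper bounds are (3) and (2). For the lower bound, use (5) with uniform $\bar p$ and $h_a=h=\frac12\min\{1,\sqrt{K\alpha}\}$. Then $I_{\rm ker}\le h^2/(16K)\le\alpha/64$ and $g\ge h/8$. Also $3/n\le\alpha/70\le h/35$, so (6) gives $\varepsilon_q(\mathcal P)\ge h/16$. $\blacksquare$

Thus, even a density ratio of at most $3/2$ does not free an oracle learner from the number of actions. Our second example shows that structure in the comparator helps, but only partly. Let the actions be slates $a\in\{\pm1\}^d$, and let $\mathcal P$ consist of the factorized distributions
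$$p_a=2^{-d}\prod_{l=1}^d(1+\eta_la_l),\qquad\|\eta\|_2\le1 .$$

**Corollary 7.** *For this family, $\varepsilon_{\rm free}(\mathcal P)=O(\sqrt\alpha)$. For every integer $1\le k\le d$,*
$$\varepsilon_q(\mathcal P)\ge k^{-k/2}-3/n\qquad\text{if } n\le d^k\log N/40,$$
$$\varepsilon_q(\mathcal P)\le 4/\sqrt{k!}+11\sqrt{(d+1)^k\alpha}\qquad\text{if } q\ge16Kn^3 .$$

**Proof.** The first claim follows from (3), because $\sum_ap_a^2/u_a=\prod_l(1+\eta_l^2)\le e$. For the others, write $\chi_S(a)=\prod_{l\in S}a_l$.

For the lower bound, draw a uniform set $S$ of $k$ slots and a uniform sign vector $\xi$. Let $\eta_l=\xi_l/\sqrt k$ on $S$ and $\eta_l=0$ elsewhere, and let $\theta_a=\chi_S(\xi)\chi_S(a)$. Then $\mathbb E\theta=0$, the mean $\bar p$ is uniform, and
$$M_{ab}=2^{-d}k^{-k/2}\,\mathbb E_S[\chi_S(a)\chi_S(b)].$$
Hence $g=k^{-k/2}$. By orthonormality of the characters, $I_{\rm ker}=k^{-k}/\binom dk\le d^{-k}$. Now apply (6).

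For the upper bound, take $z=0$ and $G_{ab}=\sum_{|S|\le k}\chi_S(a)\chi_S(b)$, a sum of $D\le(d+1)^k$ terms. Then $|G_{ab}|\le D$ and $\mathrm{var}=D$. By Cauchy–Schwarz and Parseval,
$$\mathrm{bias}^2\le\sum_{|S|>k}\prod_{l\in S}\eta_l^2\le\sum_{j>k}\frac1{j!}\le\frac1{k!}.$$
The claim is trivial if $\alpha D>1$. Otherwise, $\gamma=\sqrt{\alpha/D}$ satisfies $D\le1/\gamma$, and Theorem 1(a) gives the result. $\blacksquare$

In both bounds, accuracy $\varepsilon$ corresponds to $k$ of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For fixed small $\varepsilon$ and large $d$, this gives the sample complexity stated in the introduction. The case $k=1$ of the kernel is the pseudoinverse estimator of Swaminathan et al. (2017). The use of parities is borrowed from statistical-query lower bounds (Kearns, 1998).

## 6 Discussion

**The comparator is not invisible.** A CSC oracle may never return a policy that is a mixture of others in the class, but our lower bound does not rely on this. The decoys are independent of the rewards, so Hoeffding's lemma bounds the expected value of the best one by $\sqrt{2\alpha}/n$. When the gain is well above $1/n$, the comparator is therefore typically the best policy in the class, and one query with the true rewards would return it. What the learner cannot do is build such a query from bandit feedback.

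**The questions of Gabbianelli et al.** Against stochastic comparators, regret can match the cost of evaluation, and Theorem 1(b) shows that coverage bounds can do no better. By Corollary 6, it cannot match that cost through a CSC oracle. A computational–statistical tradeoff is therefore inherent in the problem. Our theorem does not address their narrower question of whether $\gamma$ can be tuned within a single call.

**Scope.** The characterization concerns bounds that depend on the class only through its size, that hold for all rewards, and that are at least of order $\sqrt\alpha$. It constrains reward-dependent bounds only through their worst case. The lower bound is for black-box access, so it leaves room for algorithms that use the parametrization of the class.

**Open problems.** It would be interesting to know how many calls the optimal kernel schemes really need, as our $16Kn^3$ is unlikely to be tight. A second problem is to characterize reward-dependent bounds. A third is to identify the weakest nonlinear oracle that recovers (3).

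## A Omitted proofs

### A.1 The proof of Lemma 2

**Regret.** We use the standard argument for pessimistic rules. Suppose that $F(\hat\pi)\ge\max_{\pi\in\Pi}F(\pi)-\sqrt\alpha$, where $\hat\pi$ lies in $\Pi$ for a free scheme and in its convex hull for a kernel scheme. Condition on the contexts, and let $\bar v(\pi)$ be the conditional mean of $\hat v(\pi)$.

For a fixed policy, $Y_t=\gamma R_tw_{A_t}(\mu(X_t),\pi(X_t))$ lies in $[-1,1]$. Its second moment is at most $\gamma^2\mathrm{var}(\mu(X_t),\pi(X_t))$, where we use Jensen's inequality in the kernel case. Since $e^y\le1+y+y^2$ on $[-1,1]$,
$$\mathbb E\exp\Big(\gamma n\big(\hat v(\pi)-\bar v(\pi)-\gamma\,\mathrm{var}_n(\pi)\big)\Big)\le1 .$$
Hence $Z=\max_{\pi\in\Pi}\{\hat v(\pi)-\bar v(\pi)-\gamma\,\mathrm{var}_n(\pi)\}$ has mean at most $\alpha/\gamma$. For a kernel scheme, the expression in braces is linear in $\pi$, so $Z$ bounds it on the convex hull too.

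Let $v_n(\pi)=\frac1n\sum_t\langle\pi(X_t),r(X_t)\rangle$ and $\zeta=\frac1n\sum_t\langle z(\mu(X_t)),r(X_t)\rangle$. Every policy satisfies $|v_n(\pi)-\zeta-\bar v(\pi)|\le\mathrm{bias}_n(\pi)$. Therefore
$$v_n(\hat\pi)-\zeta\ge F(\hat\pi)-Z\ge F(\pi^*)-Z-\sqrt\alpha .$$
The conditional mean of $F(\pi^*)$ is at least $v_n(\pi^*)-\zeta-2\,\mathrm{bias}_n(\pi^*)-\gamma\,\mathrm{var}_n(\pi^*)$. Cancelling $\zeta$ and averaging over the contexts gives
$$\mathbb E[v_n(\pi^*)-v_n(\hat\pi)]\le2\,\mathbb E\psi(\mu(X),\pi^*(X))+\sqrt\alpha .$$
Finally, $\mathbb Ev_n(\pi^*)=v(\pi^*)$. Hoeffding's lemma gives $\mathbb E\max_{\pi\in\Pi}(v_n(\pi)-v(\pi))\le\sqrt{2\alpha}$, and this bound also extends to the convex hull. So the learner attains $2\psi+3\sqrt\alpha$.

**Implementation of kernel schemes.** If $\gamma<\alpha$, then $4\psi>2$ and any output works. So assume $\gamma\ge\alpha\ge1/n$.

Replace $z(u)$ by a $\|\cdot\|_\Theta$-nearest point of the compact set $\{p-u\odot G(u)p:p\in\Delta\}$. By the triangle inequality, this at most doubles the bias, which accounts for the factor $4$ in the theorem. The residuals
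$$y_t(\pi)=\pi(X_t)-z(\mu(X_t))-\mu(X_t)\odot G(\mu(X_t))\pi(X_t)$$
now satisfy $\|y_t(\pi)\|_2\le2(1+1/\gamma)\le4n$. We have $F(\pi)=\min_{\xi\in\Theta^n}F(\pi,\xi)$, where
$$F(\pi,\xi)=\hat v(\pi)-\gamma\,\mathrm{var}_n(\pi)-\frac1n\sum_t\langle\xi_t,y_t(\pi)\rangle$$
is affine in $\pi$.

We solve this game by playing a no-regret method against best responses (Freund and Schapire, 1999). In round $k=1,\dots,T$, one oracle call finds a maximizer $\pi^k$ of $F(\cdot,\xi^k)$ over $\Pi$. Each $\xi_t$, started at zero, then takes a projected gradient step in the direction $y_t(\pi^k)$. Since $\Theta$ has Euclidean radius at most $\sqrt K$, the standard step size gives average regret at most $4n\sqrt{K/T}$ (Zinkevich, 2003). For $T=16Kn^3$, this is at most $\sqrt\alpha$. Thus $\hat\pi=\frac1T\sum_k\pi^k$ satisfies
$$F(\hat\pi)=\min_\xi\frac1T\sum_kF(\pi^k,\xi)\ge\frac1T\sum_kF(\pi^k,\xi^k)-\sqrt\alpha\ge\max_{\pi\in\Pi}F(\pi)-\sqrt\alpha .\qquad\blacksquare$$

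### A.2 The proof of Lemma 3

We drop $u$ from the notation. For any local prior, $\mathbb E[\mathrm{bias}(P)+\gamma\,\mathrm{var}(P)]$ is at least
$$\mathbb E\big[\langle\theta,P-z-u\odot w(P)\rangle+\gamma\,\mathrm{var}(P)\big].\tag{7}$$
The offset disappears from (7) because $\mathbb E\theta=0$.

For a kernel scheme, (7) equals $g+\sum_{a,b}u_a(\gamma\bar p_bG_{ab}^2-M_{ab}G_{ab})$. Its minimum is $g-I_{\rm ker}/(4\gamma)$, attained at $G_{ab}=M_{ab}/(2\gamma\bar p_b)$. This matrix is admissible since $|M_{ab}|\le\bar p_b$.

For a free scheme, completing the square shows that (7) is at least $g-I_{\rm free}/(4\gamma)$. If $\theta$ is a function of $P$, equality holds at the admissible weights $w(P)=\theta/(2\gamma)$. This proves the "only if" direction for both kinds of schemes.

For the other direction, we may assume that $f$ is finite somewhere. Let $\mathcal Q$ be a nonempty finite subset of $\{f<\infty\}$. Then
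$$\max_{p\in\mathcal Q}\{\mathrm{bias}(p)+\gamma\,\mathrm{var}(p)-f(p)\}=\max_{\rho,\xi}\sum_{p\in\mathcal Q}\Big(\langle\xi_p,p-z-u\odot w(p)\rangle+\rho_p\big(\gamma\,\mathrm{var}(p)-f(p)\big)\Big),$$
where $\rho$ is a distribution on $\mathcal Q$ and $\xi_p\in\rho_p\Theta$. The pairs $(\rho,\xi)$ form a compact convex set. The sum is linear in these pairs, and it is continuous and convex in the offset and the weights. By Sion's minimax theorem, we may exchange the maximum with the infimum over offsets and weights.

For fixed $(\rho,\xi)$, the infimum over $z$ is $-\infty$ unless $\sum_p\xi_p=0$. In that case, putting mass $\rho_p$ on $(p,\xi_p/\rho_p)$ defines a local prior in which $\theta$ is a function of $P$. The infimum then equals $g-I/(4\gamma)-\mathbb Ef(P)$, which is nonpositive by assumption.

So the infimum of the left-hand side is nonpositive for every $\mathcal Q$. We may restrict $z$ to the span of $\Theta$, where $\|\cdot\|_\Theta$ is a norm. For each $p$ with $f(p)<\infty$ and each $\delta>0$, the constraint $\mathrm{bias}(p)+\gamma\,\mathrm{var}(p)\le f(p)+\delta$ then defines a compact set of offsets and weights, in the product topology. Any finitely many of these sets intersect, so all of them do. $\blacksquare$

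### A.3 The proof of Lemma 4 for oracle learners

The following setup is shared with Appendix A.4. Let $\mathcal X_0$ consist of three groups of $n^3$ contexts. A context in group $i$ has probability $\omega_i/n^3$, behavior distribution $u_i$ and local prior $\Lambda_i$. All our policies play the first action outside $\mathcal X_0$, so those contexts can be ignored. Rewards take values in $\{\pm1\}$. The learner may know all of this.

A *random pair* $(\pi,r)$ is obtained by drawing $(\pi(x),r(x))$ from the local prior of $x$, independently over $x\in\mathcal X_0$. If $(\pi^*,r)$ is a random pair, then $\mathbb Ev(\pi^*)=\sum_i\omega_ig(\Lambda_i)$, and the right-hand side of (1) has mean $\sum_i\omega_i\mathbb E_{\Lambda_i}\beta(u_i,P)$. It therefore suffices to embed $\pi^*$ in a random class of size at most $N$ for which
$$\mathbb E\,v(\hat\pi)\le3/n.\tag{8}$$
Let $\mathcal E$ be the event that $X_1,\dots,X_n$ are distinct, so that $\mathbb P(\mathcal E^c)\le1/(2n)$. The observed contexts always have total probability at most $1/n^2$.

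**The class.** Put
$$m=N^{1/160}\ge2nKq\ge4,\qquad\ell=8\log m,\qquad H=\lceil m^{120}\rceil .$$
Let $\bar\pi(x)$ be the mean of $P$ under the local prior of $x$. Independently of $(\pi^*,r)$ and the data, draw deterministic policies $\sigma^1,\dots,\sigma^H$, with all actions $\sigma^j(x)\sim\bar\pi(x)$ independent.

The decoy with label $(j,x,b)$ is $\sigma^j$ with its action at $x$ changed to $b$. The class consists of all decoys, ordered by label, followed by $\pi^*$. Its size is at most $3n^3KH+1\le N$.

We compare the real run of the learner with a *decoy run*. The latter uses the same data and internal randomness, but its oracle ranges over the decoys only.

For a query $c$, let $Y=\sum_xc(x,\sigma(x))$, and write $\mathbb E_\pi$ for expectation when the actions $\sigma(x)\sim\pi(x)$ are independent. Define the threshold
$$\tau(c)=\max\Big\{\langle c,\pi\rangle:\sum_x\mathrm{KL}\big(\pi(x)\,\|\,\bar\pi(x)\big)\le\ell\Big\}=\inf_{\lambda>0}\frac{\ell+\log\mathbb E_{\bar\pi}e^{\lambda Y}}{\lambda}.\tag{9}$$
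The maximum is over all policies, and the equality follows from Lagrange duality and the Gibbs variational formula. The idea of comparing a random polytope with a relative-entropy ball goes back to Dyer, Füredi and McDiarmid (1992).

**Step 1: the decoys reach the threshold of a fixed query.** We claim that, for fixed $c$ and $j$, some decoy built from $\sigma^j$ scores at least $\tau(c)$ with probability at least $m^{-111}$.

We use the following inequality of Feige (2006). If $U_1,\dots,U_k$ are independent and nonnegative, with means at most $\delta$, then
$$\mathbb P\Big(\sum_iU_i\le\sum_i\mathbb EU_i+\delta\Big)\ge\frac1{13}.$$

Let $\pi^c$ attain the maximum in (9), and first draw $\sigma(x)\sim\pi^c(x)$ independently. Put $U_x=\max_bc(x,b)-c(x,\sigma(x))\ge0$, and let $x_0$ maximize $\mathbb EU_x$. Apply Feige's inequality to the contexts other than $x_0$, with $\delta=\mathbb EU_{x_0}$. With probability at least $1/13$,
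$$\sum_{x\ne x_0}U_x\le\sum_x\mathbb EU_x=\sum_x\max_bc(x,b)-\tau(c).$$
On this event, changing the action at $x_0$ to the best one for $c$ gives a score of at least $\tau(c)$.

Let $\kappa$ be the probability of the same set of outcomes when $\sigma(x)\sim\bar\pi(x)$. The two product laws have relative entropy at most $\ell$, so data processing gives $\ell\ge\frac1{13}\log(1/\kappa)-\log2$. Hence $\kappa\ge2^{-13}m^{-104}\ge m^{-111}$.

**Step 2: the decoys reach the threshold of every adaptive query.** Fix the data and the learner's randomness. For each sequence of fewer than $q$ labels, consider the next query the learner would make if it received those decoys as answers. If there is no such query, take $c=0$.

This query depends on at most $q$ of the policies $\sigma^j$ and is independent of the others. By Step 1, the probability that no decoy reaches its threshold is at most $\exp(-(H-q)m^{-111})\le\exp(-m^8)$. There are at most $N^q\le\exp(40m^2)$ sequences. A union bound shows that, with probability at least $1-1/m$, every query $c$ of the decoy run is answered with a score of at least $\tau(c)$.

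**Step 3: the comparator stays below the threshold.** Condition on the data, the decoys and the learner's randomness, and suppose that $\mathcal E$ holds. The queries of the decoy run are now fixed, and the vectors $\pi^*(x)$ are still independent across contexts. Let $\pi'(x)$ denote their conditional means.

At unobserved contexts, $\pi'(x)=\bar\pi(x)$. At $X_t$, the local prior is reweighted by the density $1+R_t\theta_{A_t}$, so
$$\pi'(X_t)_b=\bar p_b+R_tM_{A_tb},$$
where $\bar p$ and $M$ refer to the group of $X_t$. Since $\sum_bM_{ab}=\mathbb E\theta_a=0$, we get
$$\sum_b\frac{\pi'(X_t)_b^2}{\bar p_b}=1+\iota_t,\qquad\text{where}\quad\iota_t=\sum_b\frac{M_{A_tb}^2}{\bar p_b}.$$
Thus the likelihood ratio of the product law $\pi'$ to the product law $\bar\pi$ has second moment $W=\prod_t(1+\iota_t)$ under $\bar\pi$.

Fix a query $c$ of the decoy run and a number $y>\tau(c)$. By (9), some $\lambda>0$ satisfies $\mathbb E_{\bar\pi}e^{\lambda(Y-y)}\le e^{-\ell}$. Under our conditioning, the inequalities of Markov, Jensen and Cauchy–Schwarz give, in this order,
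$$\mathbb P\big(\langle c,\pi^*\rangle\ge y\big)\le\mathbb E\,e^{\lambda(\langle c,\pi^*\rangle-y)/2}\le\mathbb E_{\pi'}e^{\lambda(Y-y)/2}\le\sqrt{We^{-\ell}} .$$
The middle step uses two facts. First, $\langle c,\pi^*\rangle=\mathbb E_{\pi^*}Y$. Second, actions drawn from the random policy $\pi^*$ are marginally independent with laws $\pi'(x)$. Letting $y$ decrease to $\tau(c)$ gives the same bound for the event $\langle c,\pi^*\rangle>\tau(c)$.

Without conditioning, the variables $\iota_t$ are i.i.d. with mean $\sum_i\omega_iI_{\rm ker}(u_i,\Lambda_i)\le\alpha/40$. Hence $\mathbb EW\le e^{n\alpha/40}=m^4$. The probability that $\mathcal E$ holds and $\pi^*$ exceeds the threshold of some query of the decoy run is therefore at most $q\sqrt{m^4m^{-8}}\le1/m$.

**Step 4: conclusion.** Outside an event of probability $1/(2n)+2/m\le1/n$, the comparator never scores strictly more than the best decoy on a query of the decoy run. Since it comes last in the ordering, induction over the queries shows that the two runs then coincide.

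Given the data, the output of the decoy run is independent of the rewards at unobserved contexts, and these have mean zero. Its expected value is thus at most $1/n^2$. Values lie in $[-1,1]$, so $\mathbb Ev(\hat\pi)\le1/n^2+2/n$, which proves (8). $\blacksquare$

### A.4 The proof of Lemma 4 for unrestricted learners

Draw $N$ independent random pairs $(\pi_j,r_j)$ and reveal all of them to the learner. Let $\Pi=\{\pi_1,\dots,\pi_N\}$, and let $(\pi^*,r)=(\pi_J,r_J)$ for a hidden uniform index $J$. It again suffices to prove (8).

Let $\mathbb E_0$ denote expectation when the rewards are instead independent uniform signs. Relative to this law, index $j$ has likelihood $L_j=\prod_t(1+R_tr_j(X_t,A_t))$, and its posterior probability is $\rho_j=L_j/\sum_kL_k$. On $\mathcal E$, the factors of $L_j$ involve distinct contexts, so
$$\mathbb E_0[\mathbf 1_{\mathcal E}L_j^2]\le\Big(1+\sum_i\omega_iI_{\rm free}(u_i,\Lambda_i)\Big)^n\le N^{1/40}.$$
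The true law has density $\frac1N\sum_kL_k$ relative to the law under $\mathbb E_0$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}\max_j\rho_j\big]=\frac1N\,\mathbb E_0\big[\mathbf 1_{\mathcal E}\max_jL_j\big]\le\frac1N\sqrt{N\cdot N^{1/40}}\le N^{-1/4}.$$

Given everything the learner sees, its expected reward at a context $x$ is at most $\max_a\sum_j\rho_jr_j(x,a)$. Now condition only on the data and on the values of the pairs at the observed contexts. This fixes $\rho$. At an unobserved $x$, the vectors $r_j(x)$ remain independent over $j$, with mean zero and entries in $[-1,1]$. By Hoeffding's lemma, the maximum above has conditional mean at most
$$\sqrt{2\log K\sum_j\rho_j^2}\le\sqrt{2\log K\,\max_j\rho_j}.$$
Adding the contributions of $\mathcal E^c$ and of the observed contexts, and using Jensen's inequality, we obtain
$$\mathbb E\,v(\hat\pi)\le\frac1{2n}+\frac1{n^2}+\sqrt{2\log K}\,N^{-1/8}\le\frac3n .\qquad\blacksquare$$
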